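# Optimal Algorithms for Finding Strong Components of an Unknown Digraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle holds a digraph on a known set of $n$ vertices. Given a set $S$, it returns the vertices reachable from $S$, or those that reach $S$. A query may switch off the arcs between sets that earlier answers have separated. We show that $O(\log n)$ randomized queries find the strong components in topological order. This improves the $O(\log^2 n)$ reduction of Schudy from strong components to reachability. We also determine the query complexity for digraphs with at most $k$ components, at most $h$ of which lie on one path. It is $\Theta(\min\{k,\,h\log(1+n/h)\})$ for deterministic algorithms and $\Theta(\min\{k,\,\log k+h\log(1+(\log n)/h)\})$ for zero-error randomized algorithms. The case $h=1$ gives the bounds of Shi and West for undirected graphs.

## 1 Introduction

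Let $G$ be a digraph with unknown arcs on a known set $V$ of $n\ge2$ vertices. A *component* will always mean a strong component. We write $k$ for the number of components. The *height* $h$ is the largest number of components met by a directed path. Neither $k$ nor $h$ is given. Logarithms are to base 2.

A *query* consists of a set $S\subseteq V$, a direction, and a partition of $V$ into *blocks*. The oracle ignores the arcs between different blocks and, according to the direction, returns

$$Q^+(S)=\{v\mid \text{some vertex of $S$ reaches } v\}\quad\text{or}\quad Q^-(S)=\{v\mid v\text{ reaches some vertex of } S\}.$$

The partition must be *admissible*: two vertices may lie in different blocks only if some earlier answer contains exactly one of them. An algorithm must find the components of every digraph. Unless we say otherwise, a randomized algorithm never errs, and its cost is its expected number of queries.

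The problem has two origins. Shi and West [11] studied the undirected case, which models the diagnosis of short faults in wiring networks. There the partition has no effect on the answers. The directed case arises in parallel computing, where components are found by repeated calls to a reachability subroutine. On an explicit digraph, our query is one single-source reachability computation: delete the arcs between blocks, reverse the rest if needed, and join a new source to $S$.

Coppersmith, Fleischer, Hendrickson and Pınar [7] split each block at one random vertex, which may take a linear number of rounds. Schudy [10] showed in 2008 that $O(\log^2 n)$ multi-source reachability queries suffice. His reduction remains in use [1, 2], and we know of no better bound for a black-box subroutine. Blelloch, Gu, Shun and Sun [4] need only $O(\log n)$ rounds. However, a round runs up to $n/2$ separate searches and uses the result of each one. This gives logarithmic overhead when a search pays only for what it visits, but it does not give $O(\log n)$ queries.

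Our main result is that $O(\log n)$ queries suffice (Theorem 4). The same algorithm computes a directed low-diameter decomposition with $O(\log n)$ shortest-path computations (Corollary 5). Table 1 gives the worst-case complexity over digraphs with at most $k$ components and height at most $h$, for all $1\le h\le k\le n$. Setting $h=1$ recovers the table of [11]. With no restriction on the height, the first two rows become $\Theta(k)$ and $\Theta(\min\{k,\log n\})$. The algorithms also sort the components topologically. The lower bounds concern the oracle model and do not apply to algorithms that read the arcs.

**Table 1.** Query complexity of finding strong components.

| Algorithm | Queries |
|---|---|
| **Deterministic** | $\Theta(\min\{k,\ h\log(1+n/h)\})$ |
| **Randomized** | $\Theta(\min\{k,\ \log k+h\log(1+(\log n)/h)\})$ |
| **Nondeterministic** | $\Theta(1+\log k)$ |

Several ingredients are borrowed. Halving a chosen set, and hiding component sizes by a random binary search on their exponents, both come from [11]. The pair count in Lemma 3 follows the pivot analyses of [7, 8]. Doubling and halving a sampling rate is familiar from backoff protocols and from Ghaffari's independent set algorithm [9]. Cohen [6] estimated the sizes of reachable sets by extreme random ranks.

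## 2 Deterministic Algorithm

By induction on the queries, every answer and every block is a union of components. For $y$ in a block $B$, let $\mathrm{In}_B(y)$ be the set of vertices that reach $y$ in $G[B]$, and let $\mathrm{Out}_B(y)$ be the set that $y$ reaches. Both contain $y$. Their union is $N_B(y)$.

Let $h_B(y)$ be the largest number of components met by a walk through $y$ in $G[B]$. It cannot grow when $B$ shrinks. For blocks $B'\subseteq B$ containing $y$,

$$\mathrm{In}_{B'}(y)\text{ contains no source component of }G[B]\ \Longrightarrow\ h_{B'}(y)<h_B(y). \tag{1}$$

Indeed, every walk through $y$ in $G[B']$ then extends backward in $G[B]$ to one more component. The same holds for $\mathrm{Out}$ and sink components.

A *step* is one forward query and one backward query, possibly with different partitions. Procedures working on disjoint blocks share their steps, so the length of a run is the longest time spent on any one vertex. All our blocks are Boolean combinations of earlier answers, so the partitions are admissible.

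To *split* $B$ by $S\subseteq B$, we spend one step to obtain $Q^+=Q^+(S)$ and $Q^-=Q^-(S)$ within $B$. We then replace $B$ by the nonempty sets in the list

$$Q^--Q^+,\qquad Q^+\cap Q^-,\qquad B-(Q^+\cup Q^-),\qquad Q^+-Q^-.$$

The second part is the *core*, the third is the *untouched part*, and the other two are the *sides*. The core contains $S$. No arc goes from a later part to an earlier one, so repeated splitting keeps the blocks in topological order.

If $|S|=1$, the core is a component. Splitting every unfinished block by one vertex therefore solves the problem in at most $k$ steps. We call this the *simple algorithm*. To do better when $h$ is small, we use the following procedure. It reports some components and *releases* the remaining vertices, in blocks, to the main algorithm.

**Procedure** $\mathcal D(X,R)$.
**Input:** A block $X$ and a chosen set $R\subseteq X$.
**Output:** A partition of $X$ into components and released blocks.
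**Method:**
1: Split $X$ by $R$. Release all parts except the core $C$.
2: **If** $|R|\le1$ **then** report $C$ if it is nonempty, and **return**.
3: Pick $R'\subset R$ with $|R'|=\lceil |R|/2\rceil$, and split $C$ by $R'$.
4: In parallel, call $\mathcal D(C',R')$ on the new core $C'$ and $\mathcal D(Y,R\cap Y)$ on each other part $Y$.
**End of Procedure.**

Each new chosen set lies within $R'$ or within $R-R'$. Hence the procedure takes at most $2\lceil\log|R|\rceil+1$ steps, or one step if $R=\emptyset$.

Given $X\subseteq B$, say that $R$ *anchors* $X$ in $B$ if $R$ meets every source component and every sink component of $G[B]$ that lies in $X$.

**Lemma 1.** *Suppose that $R$ anchors $X$ in $B$. If $\mathcal D(X,R)$ releases $y$ in a block $B'$, then $h_{B'}(y)<h_B(y)$.*

*Proof.* The hypothesis passes to the recursive calls. Clearly $R\cap Y$ anchors $Y$. A source component of $G[B]$ that lies in $C'$ is reached from $R'$, and no arc of $G[B]$ enters it, so it meets $R'$. Sink components are symmetric, so $R'$ anchors $C'$.

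We may thus assume that $y$ is released in line 1, and by symmetry that $y\notin Q^+(R)$. Then $\mathrm{In}_X(y)$ misses $R$, so it contains no source component of $G[B]$. Now apply (1). □

**Algorithm 1.**
**Input:** The set $V$ and an integer $g\ge1$.
**Output:** The components in topological order.
**Method:**
1: Divide $V$ into groups $V_1,\dots,V_g$ of size at most $\lceil n/g\rceil$. Release $V$.
2: **Whenever** a block $B$ is released,
3: $\quad$ Let $i$ be least such that $S=B\cap V_i$ is nonempty.
4: $\quad$ Split $B$ by $S$. Call $\mathcal D(C,S)$ on the core $C$, and release the other parts.
**End of Algorithm.**

**Theorem 2.** *The components can be found deterministically, in topological order, with $O(\min\{k,\,h\log(1+n/h)\})$ queries.*

*Proof.* Follow a vertex $y$ through one execution of lines 3–4. A source component of $G[B]$ inside $Q^+(S)$ meets $S$ and so lies in the core. The same holds for a sink component inside $Q^-(S)$.

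It follows from (1) that $h_B(y)$ drops if $y$ lands in a side. It also follows that $S$ anchors $C$. So if $y\in C$, then by Lemma 1 either $y$ is reported or $h_B(y)$ drops. Finally, if $y$ is untouched, its new block misses $V_i$, and the index $i$ grows.

The index never decreases. Thus $y$ takes part in fewer than $g+h$ executions, each of at most $2\lceil\log\lceil n/g\rceil\rceil+2$ steps.

Since $h$ is unknown, try $g=1,2,4,\dots$, abandoning an attempt after $4g(\lceil\log\lceil n/g\rceil\rceil+1)$ steps. The first value $g\ge h$ is sure to succeed. The attempt $j$ places before it costs $O(2^{-j}h(j+\log(1+n/h)))$, so the total is $O(h\log(1+n/h))$. To obtain the minimum with $k$, alternate with a separate run of the simple algorithm. □

## 3 Randomized Algorithms

We first give an algorithm using $O(\log n)$ queries, and then one that is faster when $k$ and $h$ are small.

Schudy's algorithm spends a binary search on choosing the sample size at each level of its recursion. We avoid that search. Each block inherits a sampling rate from its parent and corrects it by a factor of two.

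**Algorithm 2.**
**Input:** The set $V$ and an integer $T$.
**Output:** An ordered partition of $V$.
**Method:**
1: Start with the block $V$, with counter $1$.
2: **Repeat** $T$ times, for all blocks $B$ in parallel,
3: $\quad$ Let $j$ be the counter of $B$. Put each vertex of $B$ in $S$ independently with probability $2^{-j}$.
4: $\quad$ Split $B$ by $S$.
5: $\quad$ Give the untouched part counter $\max\{1,j-1\}$ and the other parts counter $j+1$.
**End of Algorithm.**

Write $u\to v$ if $u$ reaches $v$ inside their current block. Say that $u$ *touches* $v$ if $u\to v$ or $v\to u$. Fix $y$ and $z$ in different components. Then

$$\text{no vertex $x$ satisfies both } x\to y\to x\text{ and }x\to z\to x. \tag{2}$$

Let $B$ be the block of $y$ and $j$ its counter. Put $r=|N_B(y)|$ and $\mu=r2^{-j}$. Let $I=1$ if $z\in B$, and $I=0$ otherwise. Primes denote values after the next step, and expectations are conditional on the earlier steps.

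**Lemma 3.** *If $I=1$ and $1/4\le\mu\le2$, then $E[I'r']\le(1-1/64)\,r$.*

*Proof.* Write $N=N_B(y)$ and $p=2^{-j}\le1/2$. The probability that $S$ misses $N$ is $(1-p)^r\ge4^{-\mu}$. The probability that $|S\cap N|=1$ is at least $\mu4^{-\mu}$. Both are at least $1/16$.

Condition on $S-N$, and let $U$ be the set of vertices that it touches. Note that $y\notin U$. Call $r-I'r'\ge0$ the *loss*. If $S$ misses $N$, then $y$ is untouched and is separated from all of $U$. So if $z\in U$, the expected loss is at least $r/16$.

Now suppose that $z\notin U$. When $S$ misses $N$, the loss is at least $|N\cap U|$. Partition $N-U$ into three sets: $N_1$ lies in $\mathrm{In}_B(y)$ only, $N_2$ lies in $\mathrm{Out}_B(y)$ only, and $N_3$ lies in both. When $S\cap N=\{x\}$, the part that receives a vertex outside $U$ is determined by $x$ alone.

If $x\in N_3$, then $y$ is in the core, while $z$ is not, by (2). The loss is $r$.

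If $x\in N_1$, then $y\in Q^+-Q^-$. A vertex $w\in N_1$ stays with $y$ only if $x\to w$ and $w\not\to x$. At most half of the ordered pairs $(x,w)\in N_1^2$ have this property. The losses for $x\in N_1$ therefore sum to at least $|N_1|^2/2$. The case $x\in N_2$ is symmetric.

Given $|S\cap N|=1$, the vertex $x$ is uniform in $N$. With $u=|N\cap U|+|N_3|$, the expected loss is at least

$$\frac1{16}\left(u+\frac{|N_1|^2+|N_2|^2}{2r}\right)\ge\frac1{16}\left(u+\frac{(r-u)^2}{4r}\right)\ge\frac r{64}.\qquad□$$

**Theorem 4.** *Algorithm 2 makes $2T$ queries. With probability at least $1-n^4e^{-T/250}$, it outputs the components in topological order. Consequently, they can be found without error using $O(\log n)$ queries, in expectation and with high probability.*

*Proof.* Let $f(\mu)=\max\{\mu,1/\mu\}$ and $\theta=1/64$, and consider

$$\Phi=I\,r^{1+\theta}f(\mu)^\theta.$$

We claim that $E[\Phi']\le0.996\,\Phi$. We may assume that $I=1$. Put $\tilde\mu=r2^{-j'}$. Since $r'\le r$, we have $f(\mu')\le(r/r')f(\tilde\mu)$. Hence

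$$\frac{\Phi'}{\Phi}\le\frac{I'r'}{r}\left(\frac{f(\tilde\mu)}{f(\mu)}\right)^\theta.$$

Also $f(\tilde\mu)\le2f(\mu)$ always. If $1/4\le\mu\le2$, Lemma 3 bounds the expected ratio by $(1-1/64)2^\theta<0.996$.

If $\mu>2$, then $y$ is touched with probability at least $1-e^{-2}>3/4$. If $\mu<1/4$, then $j>1$, and $y$ is untouched with probability at least $3/4$. In both cases $f(\tilde\mu)=f(\mu)/2$ with probability at least $3/4$. The expected ratio is then at most $\frac34 2^{-\theta}+\frac14 2^\theta<0.996$. This proves the claim.

Initially $\Phi\le n^2$, and $\Phi\ge1$ whenever $I=1$. So $y$ and $z$ share a block after $T$ steps with probability at most $n^2e^{-T/250}$. A union bound over pairs gives the stated probability, since the blocks are always unions of components in topological order.

To remove the error, run without a limit $T$. After each iteration, query in both directions from one vertex of each block. Stop when both answers equal $V$. □

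On an explicit digraph with $m$ arcs, a vertex needs only its counter and a label that gains two bits per step. Blocks are the sets of equal labels, ordered lexicographically. Thus, with high probability, the algorithm uses $O(\log n)$ calls to any reachability subroutine and $O((m+n)\log n)$ other work.

The analysis never used transitivity of $\to$. It used (2), reflexivity, and the fact that the relation only loses pairs from step to step. This gives a version for distances.

**Corollary 5.** *Let $G$ be an explicit digraph with nonnegative arc lengths, let $\Delta>0$, and fix $c>0$. With $O(\log n)$ exact single-source shortest-path computations, each from an added source, we can find a random ordered partition of $V$ with two properties.*

1. *With probability at least $1-n^{-c}$, any two vertices of a part are within distance $\Delta$ in $G$, in both directions.*
2. *An arc of length $\ell$ goes from a later part to an earlier one with probability $O(\ell\log^2n/\Delta)$.*

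*Proof.* Take $T=\lceil250(c+4)\ln n\rceil$. Draw independent radii $\rho_i$, uniform between $(T-i)\Delta/(2T)$ and $(T-i+1)\Delta/(2T)$. In step $i$ of Algorithm 2, let $u\to v$ mean that the distance from $u$ to $v$ inside their block is at most $\rho_i$. Define $Q^\pm$, $\mathrm{In}$ and $\mathrm{Out}$ by this relation.

The radii decrease and are at most $\Delta/2$. So (2) holds for every pair at distance more than $\Delta$ in some direction. Conditioning on the radii and repeating the proof of Theorem 4 gives the first property.

An arc $uv$ becomes backward in step $i$ only if $u\in Q^+$ and $v\notin Q^+$, or $v\in Q^-$ and $u\notin Q^-$. Given $S$ and the earlier steps, each event confines $\rho_i$ to an interval of length at most $\ell$. The total probability is at most $4T^2\ell/\Delta$. □

Ashvinkumar et al. [1] obtained the factor $\log^2n$ with polylogarithmically many calls. A smaller factor is known for sequential algorithms [5].

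We turn to small $k$ and $h$. The next algorithm finds the right sampling rate by a doubling search. It then calls Procedure $\mathcal D$ to break ties, so that every phase lowers the height.

**Algorithm 3.**
**Input:** The set $V$.
**Output:** The components in topological order.
**Method:**
1: Release $V$ with guesses $(0,0)$.
2: **Whenever** a block $B$ is released with guesses $(a,b)$,
3: $\quad$ Give each $v\in B$ a fresh independent level $\ell(v)$, with $\Pr[\ell(v)\ge j]=2^{-j}$ for $j=0,1,\dots$
4: $\quad$ For all $y\in B$, find the largest levels $\alpha(y)$ in $\mathrm{In}_B(y)$ and $\beta(y)$ in $\mathrm{Out}_B(y)$.
5: $\quad$ **As soon as** a nonempty class $X=\{y\mid\alpha(y)=i,\ \beta(y)=j\}$ is known,
6: $\qquad$ $R\leftarrow\{v\in X\mid\ell(v)=\max\{i,j\}\}$.
7: $\qquad$ Call $\mathcal D(X,R)$, picking each $R'$ uniformly at random. Its released blocks get guesses $(i,j)$.
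**End of Algorithm.**

One execution of lines 3–7 is a *phase*. Along an arc, $\alpha$ cannot decrease and $\beta$ cannot increase. So we keep topological order by listing the classes by increasing $i$ and then by decreasing $j$.

**Lemma 6.** *Line 4 can be implemented so that the class of $y$ is known after*
$$O\big(1+\log(1+|\alpha(y)-a|)+\log(1+|\beta(y)-b|)\big)$$
*steps. Each vertex takes part in at most $h$ phases.*

*Proof.* Doubling away from $a$ and then bisecting finds an unknown integer $i\ge0$ with $O(1+\log(1+|i-a|))$ tests of the form "is $i\ge t$?" [3]. We run this search for all values $\alpha(y)$ together.

The vertices at one node of the search tree form a block $Y=\{y\in B\mid\alpha(y)\in J\}$ for some interval $J$. Let $y\in Y$, and let $x$ have largest level in $\mathrm{In}_B(y)$. Then $\alpha$ is constant on every path from $x$ to $y$ in $G[B]$, so such paths stay in $Y$. Hence a forward query in $Y$ from the vertices of level at least $t$ returns exactly $\{y\in Y\mid\alpha(y)\ge t\}$.

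A set that reaches a leaf is not needed by the rest of the search. The search for $\beta$ uses the backward queries of the same steps. This proves the first claim.

For the second, we show that $h_B(y)$ drops whenever $y$ is released. On a source component of $G[B]$, the value $\alpha$ is the largest level in that component, so $\alpha\le\beta$. Symmetrically, $\beta\le\alpha$ on a sink component. Thus $X$ contains no source component if $i>j$, and no sink component if $i<j$. In these cases (1) applies. If $i=j$, then $R$ anchors $X$ in $B$, and Lemma 1 applies. □

**Lemma 7.** *Let $M$ be the largest of $m\ge1$ independent levels, and let $\nu$ be the number that attain it. Then $\Pr[|M-\log m|>t]\le3\cdot2^{-t}$ for $t\ge0$, and $\Pr[\nu\ge t]\le1/(2^t-1)$ for integers $t\ge1$.*

*Proof.* The upper tail of $M$ is at most $2^{-t}$ by a union bound. For the lower tail put $j=\lceil\log m-t\rceil$, which we may assume is positive. Then $\Pr[M<j]\le\exp(-m2^{-j})\le\exp(-2^{t-1})\le2^{1-t}$.

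For $\nu$, assume $m\ge t$ and count the levels that are at least $0,1,2,\dots$ in turn. Each survivor passes the next threshold with probability $1/2$. We have $\nu\ge t$ exactly when the first count below $t$ is zero. Given that the preceding count is $s\ge t$, this has probability $1/\sum_{i<t}\binom si\le1/(2^t-1)$. □

**Theorem 8.** *The components can be found without error, in topological order, with an expected $O(\min\{k,\ \log k+h\log(1+(\log n)/h)\})$ queries.*

*Proof.* Fix $y$ and one of its phases in Algorithm 3, with block $B$. Write $N=N_B(y)$. We first bound the time that $y$ spends in Procedure $\mathcal D$.

Let $\tau$ count the halvings of the chosen set of $y$ that occur while this set has at least two vertices in $N$. All vertices of $R\cap N$ attain the largest level in $N$, so by Lemma 7 they form $O(1)$ pairs in expectation. A random halving leaves a given pair on the same side with probability at most $1/2$. Hence $\Pr[\tau>t]=O(2^{-t})$.

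Suppose that a call has at most one chosen vertex in $N$ and does not release $y$ in line 1. Then there is such a vertex $x$, and it lies in the component of $y$. If $x\in R'$, then $y$ goes to the core. Otherwise $y$ and $x$ are both untouched. Either way $x$ remains chosen for $y$, so by induction $y$ is never released. Therefore a phase that releases $y$ keeps it in $\mathcal D$ for at most $2\tau+1$ steps.

For the phase that reports $y$, let $\sigma$ count the vertices of $B$ that have the largest level in their own component. Then $|R|\le\sigma$, so $\mathcal D$ takes at most $2\lceil\log\sigma\rceil+1$ steps. In every phase, Lemma 7 gives $E[\sigma]\le2k$, and so $\Pr[\log(\sigma/k)>t]\le2^{1-t}$.

Now index the phases of $y$ by $i$. Write $B_i,\alpha_i,\beta_i,\tau_i,\sigma_i$ for its values in phase $i$, and define

$$\xi_i=\max\Big\{\big|\alpha_i-\log|\mathrm{In}_{B_i}(y)|\big|,\ \big|\beta_i-\log|\mathrm{Out}_{B_i}(y)|\big|,\ \tau_i,\ \log(\sigma_i/k)\Big\}.$$

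Put $\xi_i=0$ if there is no phase $i$, and let $\Xi_y=\xi_1+\dots+\xi_h$. Conditional on the earlier phases, $\Pr[\xi_i>t]=O(2^{-t})$. Thus the conditional expectation of $2^{\xi_i/2}$ is at most an absolute constant $K$, and $E[2^{\Xi_y/2}]\le K^h$. Vertices of one component have the same $\Xi_y$. By Jensen's inequality,

$$E\big[\max_y\Xi_y\big]\le2\log(kK^h)=O(\log k+h). \tag{3}$$

The numbers $\log|\mathrm{In}_{B_i}(y)|$ are nonincreasing and lie in $[0,\log n]$. With $\alpha_0=0$, this gives $\sum_i|\alpha_i-\alpha_{i-1}|\le2\log n+2\Xi_y$. There are at most $h$ terms, so by concavity

$$\sum_i\log(1+|\alpha_i-\alpha_{i-1}|)\le h\log\Big(1+\frac{2\log n+2\Xi_y}h\Big)\le h\log\Big(1+\frac{2\log n}h\Big)+3\Xi_y.$$

The same holds for $\beta$. By Lemma 6 and our bounds for $\mathcal D$, the vertex $y$ is reported within

$$O\big(h+h\log(1+(\log n)/h)+\log k+\Xi_y\big)$$

steps. If $h\le\log n$, then (3) shows that Algorithm 3 has expected cost $O(\log k+h\log(1+(\log n)/h))$. If $h>\log n$, then $h\log(1+(\log n)/h)\ge\log n$, and Theorem 4 gives the same bound.

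Finally, alternate among separate runs of the simple algorithm, Algorithm 3, and the zero-error form of Algorithm 2. □

## 4 Lower Bounds

A *cell* is a maximal set of vertices that no answer so far has separated.

**Theorem 9.** *When a correct algorithm stops, every cell is a component. Hence it makes at least $\log k$ queries. A nondeterministic algorithm needs at most $\lceil\log k\rceil+2$.*

*Proof.* Add to $G$ all arcs inside the final cells. Each answer is a union of cells, so no answer changes. Both digraphs therefore have the same components, and these must be the cells. With $t$ answers there are at most $2^t$ cells.

Conversely, guess the components and a topological order. A forward query from the later half of the components in each block verifies that no arc leads to the earlier half. After $\lceil\log k\rceil$ such queries, two queries from one vertex per block verify that each block is strongly connected. □

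This explains why the model needs partitions. Without them, each answer in a transitive tournament is an initial or final segment, and $n-1$ queries are necessary.

The bound of Theorem 4 is also optimal in terms of $n$ for any oracle that returns a set of vertices, even if bounded error is allowed. Indeed, $t$ answers take at most $2^{nt}$ values, while $V$ has $2^{\Omega(n\log n)}$ partitions.

For the remaining bounds we build digraphs from the outside in. Starting with $U=V$, we repeatedly remove one of two kinds of layer from $U$.

- A *decoy* is a complete digraph with no arcs to or from the rest of $U$.
- A *shield* is a pair $A,Z$ of disjoint nonempty complete digraphs. We add all arcs from $A$ to $U-A$ and from $U-Z$ to $Z$.

Whatever remains at the end is made complete. The resulting digraph is transitive, and with $s-1$ shields its height is at most $2s-1$.

Consider the set $U$ at any point of the construction. A vertex outside $U$ has arcs to all of $U$ or to none of it, and likewise for arcs from $U$. By transitivity we obtain the following.

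$(*)$ *The answer to a query is the union of two sets. One is the answer of $G[U]$ to the query restricted to $U$. The other depends only on the query and the layers outside $U$, and it separates no two vertices of $U$ that share a block.*

Both constructions will have $s$ stages, each forcing about $t$ queries.

**Lemma 10.** *Let $c=2^{13}$, $L\ge2c$ and $k\ge10$. There are positive integers $s,t$ with $2s-1\le h$, $10st\le k$ and $sc^t\le L$, such that $st=\Omega(\min\{k,\,h\log(1+L/h)\})$.*

*Proof.* Put $h'=\min\{h,L\}$, so that $h\log(1+L/h)=O(h'\log(1+L/h'))$. Take $s=\lceil h'/(2c)\rceil$. Then $2s-1\le h$ and $L/s\ge\max\{c,L/h'\}$. Hence $t=\lfloor\log_c(L/s)\rfloor$ is positive and is $\Omega(\log(1+L/h'))$.

If $10st>k$, decrease $s$ or $t$ by one at a time, keeping both positive, until $10st\le k$. Each decrease at most halves the product, so we end with $st>k/20$. □

If $L<2c$ or $k<10$, the minimum in Lemma 10 is $O(1)$. Every algorithm makes at least one query, so we may ignore these cases below.

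**Theorem 11.** *Let $1\le h\le k\le n$. Every deterministic algorithm makes $\Omega(\min\{k,\,h\log(1+n/h)\})$ queries on some $n$-vertex digraph with at most $k$ components and height at most $h$.*

*Proof.* Take $s,t$ from Lemma 10 with $L=n$. An adversary plays $s$ stages of $t$ queries each, adding empty queries if the algorithm stops early. It keeps $U$ inside one cell. By $(*)$, it need only specify the answers of $G[U]$.

Put $m_i=2t\cdot3^{t-i}$. Let $S_i$ be the part of the $i$th query set of a stage that lies in the current $U$.

- If $|S_i|\ge m_i$, call $S_i$ *large* and answer $U$.
- If $S_i=\emptyset$, answer $\emptyset$.
- Otherwise remove a decoy consisting of $S_i$ and one vertex of $U$ from each earlier large set of the stage. Answer with this decoy.

At the end of the stage, remove a shield with $|A|=|Z|=t$ such that both $A$ and $Z$ meet every large set of the stage.

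These choices are possible. The decoy for query $j$ has at most $m_j+t\le2m_j$ vertices, and $\sum_{j>i}2m_j=m_i-2t$. So every large set keeps at least $2t$ vertices in $U$ until the shield is chosen. A stage removes at most $m_0\le6^t$ vertices, and $s6^t\le n$.

The answers are consistent. A large set meets all later decoys of its stage and both halves of the shield, so its answer in either direction is the whole of the set $U$ at that time.

Now omit the last shield, and instead make complete the set $U$ from which it was taken. The answers stay the same but the components change. So the algorithm makes more than $st$ queries on this second digraph, which has at most $3st$ components and height at most $2s-1$. □

Against randomized algorithms, we hide the size of each shield. Fix $t$, and put

$$d=8t,\qquad \delta=\frac1{4t},\qquad \gamma=432t^3.$$

Let $|U|=w\gamma^e$, where $w$ and $e$ are positive integers and $e\ge2^{j+1}$. A *random stage of depth $j$* on $U$ is defined recursively.

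- If $j>0$, choose $e'=e-1$ (*high*) or $e'=e-2^j$ (*low*) by a fair coin. Choose a uniformly random subset $U'$ of size $w\gamma^{e'}$. Make $U-U'$ a decoy, and continue on $U'$ with depth $j-1$.
- If $j=0$, call $U$ the *capsule*. Partition it uniformly at random into $A,W,Z$, with $|W|=w$ and with $|A|,|Z|$ as equal as possible. Make $A,Z$ a shield, leaving $W$.

The exponent falls by at most $2^{j+1}-2$ in all. Each decoy, and each of $A$ and $Z$, contains at least a third of the set from which it is removed.

Say that $S$ *breaks* the stage if it meets the capsule but misses $A$ or misses $Z$. In the *plain game*, a player names sets $S\subseteq U$ adaptively. Each time, the player is told the union of the decoys that $S$ meets, together with the capsule if $S$ meets it.

**Lemma 12.** *In the plain game on a random stage of depth $d$, a deterministic player breaks the stage within $t$ moves with probability at most $1/2$.*

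*Proof.* Let $p(u,j)$ be the supremum of the probability of breaking a stage of depth $j$ within $u$ moves. We prove by induction on $j\le d$ that

$$p(u,j)\le2^u(3/4)^j+u\delta. \tag{4}$$

This is trivial if $u=0$ or $j=0$. Otherwise let $S$ be the first move, and put $\lambda=|S|\gamma^{-2^j}$.

Suppose that $\lambda\le\delta$. Given the low outcome, $E|S\cap U'|=\lambda$. So $S$ misses $U'$ with probability at least $1-\delta$.

Suppose instead that $\lambda>\delta$, and condition on the high outcome. The decoys inside $U'$, together with $A$ and $Z$, are $j+1$ sets. Given their sizes, each is a uniformly random subset of $U$ of density at least $\gamma^{1-2^j}/3$. The probability that $S$ misses one of them is at most

$$(j+1)\exp(-\lambda\gamma/3)\le\frac{3(d+1)}{\delta\gamma}\le\delta.$$

Thus one outcome of the coin has the following property. With conditional probability at least $1-\delta$, the first move does not break the stage, and its answer inside $U'$ is a predicted one: $\emptyset$ in the first case and $U'$ in the second.

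Given $U'$, the player induces a strategy for the random stage of depth $j-1$ on $U'$. For the outcome just described, supply the predicted first answer without making the move. This gives a strategy with $u-1$ moves that agrees with the real play except with probability at most $\delta$. For the other outcome, allow all $u$ moves. Hence

$$p(u,j)\le\tfrac12\,p(u,j-1)+\tfrac12\big(p(u-1,j-1)+\delta\big),$$

which gives (4). Since $2(3/4)^8<1/4$ and $t\delta=1/4$, we get $p(t,d)\le1/2$. □

**Theorem 13.** *Let $1\le h\le k\le n$. Every zero-error randomized algorithm has expected cost $\Omega(\min\{k,\ \log k+h\log(1+(\log n)/h)\})$ on some $n$-vertex digraph with at most $k$ components and height at most $h$.*

*Proof.* Take $s,t$ from Lemma 10 with $L=\log n$, and let $\Gamma=\gamma^{2^{d+1}}$. Then $\log\Gamma\le9t\cdot2^{8t+1}\le2^{13t}$, so $\Gamma^s\le n$.

Fix a set $W_0$ of $\Gamma^s$ vertices, and put any other vertices in one decoy. For $i=1,\dots,s$, build a fresh random stage of depth $d$ on $W_{i-1}$, leaving a set $W_i$ of size $\Gamma^{s-i}$. Call the resulting digraph $G'$. Obtain $G$ by making the last capsule complete. Then $G$ has at most $s(d+2)\le10st$ components and height at most $2s-1$. By Yao's principle [12], it suffices to bound the expected cost of a correct deterministic algorithm on $G$.

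Number the queries from $1$, and put $T_0=1$. Let $T_i$ be the first query, at or after $T_{i-1}$, whose set breaks stage $i$. We claim that the answers before $T_i$ are determined by stages $1,\dots,i$, are the same in $G$ and $G'$, and do not separate the capsule of stage $i$.

By induction on $i$, this holds for the answers before $T_{i-1}$. Consider the later queries in order. The capsule lies in one cell, and hence in one block. A set that does not break the stage either misses the capsule or meets both $A$ and $Z$. So in either direction, and in both digraphs, the answer of the subgraph on $W_{i-1}$ is the answer in the plain game. The claim now follows from $(*)$.

Since $G$ and $G'$ have different components, all the $T_i$ exist, and the algorithm makes at least $T_s$ queries on $G$.

Condition on stages $1,\dots,i-1$. This fixes $T_{i-1}$ and all earlier answers, while stage $i$ is still random. By $(*)$, the queries from $T_{i-1}$ through $T_i$ follow a deterministic strategy in the plain game. Lemma 12 gives $T_i-T_{i-1}\ge t$ with probability at least $1/2$. Therefore

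$$E[T_s]\ge st/2=\Omega(\min\{k,\ h\log(1+(\log n)/h)\}).$$

By Theorem 9, a disjoint union of $k$ complete digraphs requires $\log k$ queries. The larger of these two bounds proves the theorem. □
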